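\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hub}{\operatorname{hub}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Metrics without hubs]{Metrics without hubs: the optimal trade-off between hubness and distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Distance, metric, hubness, nearest neighbors, high-dimensional data, locality-sensitive hashing, ontology}

\begin{abstract}
A hub is a data point that is the nearest neighbor of many others. We determine how far hubs can be prevented by the choice of a metric. Among metrics on $\R^k$ whose nearest neighbors are always $D$-approximate Euclidean nearest neighbors, the best possible bound on the size of a hub, over all data sets, is $\exp\Theta(k/D^2+\log k)$. We prove the corresponding law for every Minkowski distance. The exponential lower bound holds for arbitrary dissimilarities, even asymmetric ones. The upper bound is attained by a continuous metric, however ties are broken. For data sets of $n$ points and a randomly chosen metric, the optimal size is $n^{\Theta(1/D^2)}$. More generally, in every space of doubling dimension $k$, preventing hubs is equivalent to locality-sensitive hashing, up to polynomial losses in size and a factor $O(\log k)$ in distortion. Translation-invariant and Lipschitz metrics have exponentially large hubs whatever their distortion. Finally, we apply the results to semantic distances on ontologies.
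\end{abstract}

\maketitle

\section{Introduction}

Distance-based learning rests on the nearest neighbor relation, and in high dimension this relation can be very unbalanced. A few points, called hubs, occur in a large share of all neighbor lists and exert a corresponding influence on classification and retrieval \cite{RNI}. The largest possible hub also matters in theory, where it is the dimension-dependent constant of Stone's lemma \cite{Stone,CKP}.

There are two ways to respond. One is to rescale distances after seeing the data \cite{SFSW}. The other is to choose a better distance in advance. Yang, Jiang, Mathews, Housworth, Hahn and Radivojac \cite{Yang} took the second route. They asked for a default distance that is a metric and also behaves well in high dimension, and they proposed families $d^p$ and $d^p_N$ on sets, vectors, functions and ontologies. In their experiments $d_N^p$ resisted hubness about as well as the cosine distance. They also suggested that its lack of translation invariance contributes to its accuracy.

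Here we ask what the best default metric can achieve. A replacement distance must retain some of the meaning of the original, so we require that the neighbors it returns be approximate neighbors in the original sense. Under this requirement alone we find the optimal size of the largest hub, up to a constant in the exponent, and construct metrics that attain it.

Section \ref{sec:motivation} gives an example and lists the contributions. Section \ref{sec:framework} states the main results. Section \ref{sec:connections} relates them to hashing and to familiar metrics, and Section \ref{sec:ontology} treats ontologies. Earlier work is discussed in Section \ref{sec:related}, and Section \ref{sec:conclusions} concludes.

\section{Motivation and contributions}\label{sec:motivation}

\subsection{A motivating example}
Represent documents as sets of words. Take a nonempty template $A$ and many variants $A\cup\{i\}$, each with one new word. Under the Hamming or Jaccard distance, the template is the unique nearest neighbor of every variant. This hub looks easy to remove. The variants are at most twice as far from each other as from $A$, so it suffices to shorten some distances between variants by a factor slightly above two.

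A default metric, however, must serve every data set. The shortened pairs are now close, and any variant can act as the template in another data set made of such pairs. Removing those hubs forces further shortening, and so on. Our lower bound follows this cascade until it exceeds the permitted distortion. Our upper bound organizes the shortened pairs, at all scales at once, so that the cascade stops.

\subsection{Contributions}
The results are as follows.
\begin{quote}
($i$) We determine the trade-off between hubness and distortion for every Minkowski distance (Theorem \ref{thm:vector}).

\vspace{2mm}\noindent
($ii$) We turn any locality-sensitive partition scheme on a doubling space into a metric with small hubs, with almost no loss in distortion (Theorem \ref{thm:doubling}).

\vspace{2mm}\noindent
($iii$) For data sets of $n$ points, we find the exponent of $n$ within a factor of two. The gap vanishes as the distortion approaches certain values (Theorem \ref{thm:sample}).

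\vspace{2mm}\noindent
($iv$) We prove a converse to ($ii$): every dissimilarity with small hubs yields a hashing scheme (Theorem \ref{thm:converse}).

\vspace{2mm}\noindent
($v$) We show that both translation invariance and Lipschitz regularity must be given up (Proposition \ref{prop:regular}), and we obtain bounds for ontologies in terms of their width (Theorem \ref{thm:ontology}).
\end{quote}

\section{Theoretical Framework}\label{sec:framework}

\subsection{Background}
Let $(X,\rho)$ be a metric space. We call $\rho$ the reference metric. A \emph{dissimilarity} is any function $\delta:X\times X\to\R$. It is \emph{$D$-faithful}, where $D\ge1$, if
\[
\rho(x,y)>D\rho(x,z)\quad\Longrightarrow\quad\delta(x,y)>\delta(x,z)
\qquad\text{for all }x,y,z\in X.
\]
Thus a nearest neighbor for $\delta$ is always a $D$-approximate nearest neighbor for $\rho$.

A \emph{data set} is a finite subset $S\subset X$. For $o\in S$, let $N_K(o)$ be the number of $x\in S\setminus\{o\}$ such that fewer than $K$ points $y\in S\setminus\{x,o\}$ satisfy $\delta(x,y)<\delta(x,o)$. Define
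\[
\hub(\delta,S)=\max_{o\in S}N_1(o),\qquad \hub(\delta)=\sup_S\hub(\delta,S).
\]
We call $\hub(\delta)$ the \emph{hubness} of $\delta$. Ties count in favor of $o$, so our upper bounds hold for every tie-breaking rule. So do our lower bounds, because they count only points whose unique nearest neighbor is $o$.

It is enough to study $K=1$, since
\[
N_K(o)\le(2K-1)\hub(\delta).
\]
Indeed, on the points counted by $N_K(o)$, draw an arc from $x$ to $y\ne x$ when $\delta(x,y)<\delta(x,o)$. Out-degrees are less than $K$, so Tur\'an's theorem gives an independent set $I$ of size at least $N_K(o)/(2K-1)$. In the data set $I\cup\{o\}$, every point of $I$ has $o$ as a nearest neighbor.

Let $h_X(D)$ be the least hubness of a $D$-faithful \emph{metric} that induces the topology of $X$. Balls are closed, and $c,C$ denote positive absolute constants whose values may change. Proofs are in the Appendix.

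\subsection{Metrics on vector spaces}
Let $\ell_q^k$ denote $\R^k$ with the Minkowski distance of order $q$, and put $\bar q=\min(q,2)$.

\begin{thm}\label{thm:vector}
For every $1\le q\le\infty$ there is a constant $C_q$ such that, for all $k\ge2$ and $D\ge1$,
\[
c\Big(\frac{k}{D^{\bar q}}+\log k\Big)\le\log h_{\ell_q^k}(D)\le C_q\Big(\frac{k}{D^{\bar q}}+\log k\Big).
\]
Moreover, every $D$-faithful dissimilarity on $\ell_q^k$ has hubness at least $\frac1{14}\exp(ck/D^{\bar q})$. For $q\le2$ this holds already on $\{0,1\}^k$.
\end{thm}

In particular, hubs of polynomial size can be guaranteed at distortion of order $\sqrt{k/\log k}$ for the Euclidean distance and $k/\log k$ for the Manhattan distance. Both orders are optimal.

\subsection{Metrics on doubling spaces}
A space has \emph{doubling dimension} at most $k$ if every ball can be covered by $2^k$ balls of half the radius. Every $k$-dimensional normed space has doubling dimension at most $3k$.

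Let $H_X(D)\in[1,\infty]$ be the least $H$ with the following property. For every $r>0$, every finite subset of $X$ has a random partition into parts of diameter at most $Dr$ in which each pair at distance at most $r$ shares a part with probability at least $1/H$. This is locality-sensitive hashing \cite{IM} without collisions between distant points. The number $H$ is the order of the number of hash tables needed to find a close pair.

\begin{thm}\label{thm:doubling}
Let $X$ have doubling dimension at most $k$, where $k\ge2$. Let $D\ge1$ and $0<\eps\le1$. There are a metric $d$ on $X$ and an exponent $\theta\ge c/\log(k/\eps)$ such that
\[
\rho\le d^{1/\theta}\le(1+\eps)D\rho
\qquad\text{and}\qquad
\hub(d)\le(k/\eps)^C H_X(D).
\]
\end{thm}

The metric $d$ is $(1+\eps)D$-faithful and induces the topology of $X$. It is complete whenever $\rho$ is.

\subsection{Metrics for data sets of a given size}
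When the data set is much smaller than $2^k$, one can do better by choosing the metric at random. The choice is still made without seeing the data.

\begin{thm}\label{thm:sample}
Let $q\in\{1,2\}$, $D\ge1$, $k\ge2$ and $n\ge8$.
\begin{enumerate}
\item[(a)] There is a random metric $d$ on $\ell_q^k$, always $D$-faithful and inducing the usual topology, such that every data set $S$ with $|S|\le n$ satisfies
\[
\E\hub(d,S)\le(k\log n)^C\,n^{2/D^q}.
\]
\item[(b)] Let $M$ be the power of two with $M\le D^q<2M$, and let $k\ge C_{D,q}\log n$. For every random dissimilarity $\delta$ that is always $D$-faithful, some $S\subset\{0,1\}^k$ with $|S|\le n$ satisfies
\[
\E\hub(\delta,S)\ge\tfrac1{13}\,n^{1/M}\ge\tfrac1{13}\,n^{1/D^q}.
\]
\end{enumerate}
\end{thm}

Hence the optimal exponent lies between $1/D^q$ and $2/D^q$ when $\log n\ll k=n^{o(1)}$. The exponents $1/M$ and $2/D^q$ agree in the limit as $D^q$ increases to a power of two, so the constant $2$ in (a) cannot be lowered.

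\subsection{Geometric interpretation of the new metrics}
The construction has three parts. First, we hash the space at every scale and make all points of a bucket about equally close to each other. Each point lies in few buckets of a given scale. Second, we split each bucket along a binary tree and give a small discount to pairs on the same branch. Two points that reach $o$ through the same branch then cannot both prefer $o$ to each other. Third, we add a small H\"older continuous perturbation. At fine scales it outweighs every Lipschitz term, and this prevents a hub from collecting neighbors across many scales. A small power of the resulting function satisfies the triangle inequality.

\section{Connections with hashing and with other metrics}\label{sec:connections}

\subsection{Equivalence with locality-sensitive hashing}
Any method of preventing hubs on all data sets contains a hashing scheme.

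\begin{thm}\label{thm:converse}
Let $X$ have doubling dimension at most $k$, where $k\ge2$. If $X$ has a $D$-faithful dissimilarity of hubness at most $m$, where $m\ge1$, then
\[
H_X(12D\log_2k)\le256\,m^2.
\]
\end{thm}

For a space with at least two points and $D\ge2$, Theorems \ref{thm:doubling} and \ref{thm:converse} give
\[
\tfrac1{16}\sqrt{H_X(12D\log_2k)}\le h_X(D)\le k^C H_X(D/2).
\]
Two symptoms of high dimension, unavoidable hubs and the need for many hash tables, therefore determine each other up to these losses.

\subsection{Comparison with familiar metrics}
For regular metrics, no amount of distortion helps. The next statement extends a known bound for norms \cite{ABV}.

\begin{prop}\label{prop:regular}
A metric $d$ on $\R^k$ has hubness at least $(2/\sqrt3)^k$ in each of the following cases:
\begin{enumerate}
\item[(a)] $d$ is translation-invariant and induces the usual topology;
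\item[(b)] for some $L$, the inequality $d(x,y)\le L\|x-y\|_2$ holds on some nonempty open set.
\end{enumerate}
\end{prop}

Case (b) includes the metrics of \cite{Yang},
\[
d^p(x,y)=\big(\|(x-y)^+\|_1^p+\|(x-y)^-\|_1^p\big)^{1/p},\qquad
d_N^p(x,y)=\frac{d^p(x,y)}{\sum_i\max(|x_i|,|y_i|,|x_i-y_i|)}.
\]
Giving up translation invariance is thus necessary, but normalization is not sufficient for a guarantee on all data sets. Case (b) also shows that Theorem \ref{thm:doubling} fails with $\theta=1$.

\section{Application to ontologies}\label{sec:ontology}

An ontology is a finite directed acyclic graph of concepts. An annotation is a set of concepts that contains all ancestors of its members. Suppose that each concept $v$ has a positive weight $ia(v)$, its information accretion. The semantic distance of \cite{Yang} between annotations is
\[
d^p(F,G)=\Big(\big(\textstyle\sum_{v\in F\setminus G}ia(v)\big)^p+\big(\sum_{v\in G\setminus F}ia(v)\big)^p\Big)^{1/p},\qquad1\le p\le\infty.
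\]
An \emph{antichain} is a set of concepts none of which is an ancestor of another. The \emph{width} of the ontology is the largest size of an antichain.

\begin{thm}\label{thm:ontology}
Take $d^p$ as the reference metric, and let $D\ge1$ and $w\ge2$.
\begin{enumerate}
\item[(a)] If the width is at most $w$, some $D$-faithful metric has hubness at most $w^Ce^{Cw/D}$.
\item[(b)] If some antichain has $w$ concepts whose weights agree within a factor of two, every $D$-faithful dissimilarity has hubness at least $\frac1{14}e^{cw/D}$.
\end{enumerate}
\end{thm}

The depth of the ontology does not enter. An ontology with no edges and unit weights gives the metrics $d^p$ on subsets of a $w$-element set. In that case the lower bound also holds for the reference metrics $d_N^p$, including the Jaccard distance. To see this, restrict to the sets that contain a fixed half of the universe, where the normalizer varies by a factor of at most two.

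\section{Related Work}\label{sec:related}

\subsection{Hubs for a given distance}
The distribution of $N_K$ under random sampling was studied in \cite{NRT,RNI}. Corrections such as mutual proximity \cite{SFSW} depend on the data and fall outside our lower bounds. For a norm, $\hub$ is the translative kissing number of the unit ball. This number is always exponential in $k$ \cite{Talata}. The volume argument in Proposition \ref{prop:regular} is that of Arias-de-Reyna, Ball and Villa \cite{ABV}.

\subsection{Changing the metric}
The closest predecessors come from dimension theory. De Groot \cite{deGroot}, Nagata \cite{Nagata} and Ostrand \cite{Ostrand} showed that $\R^k$ has a compatible metric in which no point is the \emph{unique} nearest neighbor of more than $k+1$ others. De Groot also proved that $k+1$ cannot be lowered, which is the source of the term $\log k$ in our lower bound. Assouad \cite{Assouad} obtained such metrics that are bi-Lipschitz equivalent to a power of the reference metric.

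These results do not determine what is possible at a prescribed distortion. They also leave ties uncontrolled, and ties can invalidate Stone's lemma for such metrics, as Collins, Kumari and Pestov show \cite{CKP}. Our metrics have the stronger property described in \cite[Remark 4.9]{CKP}. The classical constructions use covers that contain whole balls. In Euclidean space, such covers have polynomial multiplicity only at distortion $\Omega(k/\log k)$ \cite{Filtser}, compared with $\sqrt{k/\log k}$ in Theorem \ref{thm:vector}.

\subsection{Hashing and orderings}
The hashing exponents $1/D$ for $\ell_1$ and $1/D^2$ for $\ell_2$ are known and optimal \cite{IM,AI,OWZ}. The partitions that we use are instances of correlated sampling \cite{KT}, and we claim no novelty for their parameters. Ultrametric covers and locality-sensitive orderings \cite{FL,FiltserLSO} are close in spirit to our construction. The minimum of the ultrametrics in a cover has small hubs when only unique nearest neighbors are counted, but it is discontinuous and has many ties. Krauthgamer and Petruschka \cite{KP} extract hashing schemes from two-hop spanners of the cube. Theorem \ref{thm:converse} extracts them from a bound on hubs. Its rounding step is the form of Cheeger's argument used by Steurer \cite{Steurer}.

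To our knowledge, neither the trade-off for arbitrary dissimilarities nor the equivalence with hashing was known before.

\section{Conclusions}\label{sec:conclusions}

A default metric can prevent large hubs on every data set. The necessary distortion is governed by how well the space can be hashed, and for Minkowski distances we have found its order.

These are results about what is possible. We make no claim about classification accuracy or running time, and the small exponent $\theta$ weakens pruning by the triangle inequality. The best value of $\theta$ remains open. So do the exact exponent in Theorem \ref{thm:sample} for general $D$ and the need for the factor $\log k$ in Theorem \ref{thm:converse}.

\begin{thebibliography}{99}\small
\bibitem{AI} A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. \emph{FOCS}, 2006.
\bibitem{ABV} J. Arias-de-Reyna, K. Ball, and R. Villa. Concentration of the distances in finite dimensional normed spaces. \emph{Mathematika}, 45, 1998.
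\bibitem{Assouad} P. Assouad. Sur la distance de Nagata. \emph{C. R. Acad. Sci. Paris}, 294, 1982.
\bibitem{BCL} K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115, 1994.
\bibitem{Beckner} W. Beckner. Inequalities in Fourier analysis. \emph{Ann. of Math.}, 102, 1975.
\bibitem{CKP} B. Collins, S. Kumari, and V. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. arXiv:2003.00894.
\bibitem{deGroot} J. de Groot. On a metric that characterizes dimension. \emph{Canad. J. Math.}, 9, 1957.
\bibitem{Filtser} A. Filtser. Scattering and sparse partitions, and their applications. arXiv:2001.04447.
\bibitem{FiltserLSO} A. Filtser. Labeled nearest neighbor search and metric spanners via locality sensitive orderings. \emph{SoCG}, 2023.
\bibitem{FL} A. Filtser and H. Le. Locality-sensitive orderings and applications to reliable spanners. \emph{STOC}, 2022.
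\bibitem{HW} W. Hurewicz and H. Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.
\bibitem{IM} P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. \emph{STOC}, 1998.
\bibitem{Kirchheim} B. Kirchheim. Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. \emph{Proc. Amer. Math. Soc.}, 121, 1994.
\bibitem{KT} J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships. \emph{J. ACM}, 49, 2002.
\bibitem{KP} R. Krauthgamer and N. Petruschka. Towards lower bounds for geometric spanners in high dimension. arXiv:2608.08706.
\bibitem{MS} T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17, 1965.
\bibitem{Nagata} J. Nagata. On a special metric and dimension. \emph{Fund. Math.}, 55, 1964.
\bibitem{NN} A. Naor and O. Neiman. Assouad's theorem with dimension independent of the snowflaking. arXiv:1012.2307.
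\bibitem{NRT} C. Newman, Y. Rinott, and A. Tversky. Nearest neighbors and Voronoi regions in certain point processes. \emph{Adv. Appl. Probab.}, 15, 1983.
\bibitem{OWZ} R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality sensitive hashing (except when $q$ is tiny). arXiv:0912.0250.
\bibitem{Ostrand} P. Ostrand. A conjecture of J. Nagata on dimension and metrization. \emph{Bull. Amer. Math. Soc.}, 71, 1965.
\bibitem{RNI} M. Radovanovi\'c, A. Nanopoulos, and M. Ivanovi\'c. Hubs in space: popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.}, 11, 2010.
\bibitem{SFSW} D. Schnitzer, A. Flexer, M. Schedl, and G. Widmer. Local and global scaling reduce hubs in space. \emph{J. Mach. Learn. Res.}, 13, 2012.
\bibitem{Steurer} D. Steurer. Subexponential algorithms for $d$-to-1 two-prover games and for certifying almost perfect expansion. Manuscript, 2010.
\bibitem{Stone} C. Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 5, 1977.
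\bibitem{Talata} I. Talata. Exponential lower bound for the translative kissing numbers of $d$-dimensional convex bodies. \emph{Discrete Comput. Geom.}, 19, 1998.
\bibitem{Yang} R. Yang, Y. Jiang, S. Mathews, E. Housworth, M. Hahn, and P. Radivojac. A new class of metrics for learning on real-valued and structured data. arXiv:1603.06846.
\end{thebibliography}

\newpage
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Lemmas and Proofs}

\subsection{Lemmas for the lower bounds}
Let $\delta$ be $D$-faithful, and fix a finite set $Y\subset X$ and a radius $r>0$. For $x,y\in Y$, write $x\to y$ if $\delta(x,y)\le\delta(x,z)$ for some $z\in Y$ with $\rho(x,z)\le r$. Then
\begin{gather}
\rho(x,y)\le r\ \Longrightarrow\ x\to y\ \Longrightarrow\ \rho(x,y)\le Dr,\label{eq:sandwich}\\
x\to o\ \text{ and }\ x\not\to y\ \Longrightarrow\ \delta(x,o)<\delta(x,y).\label{eq:prefer}
\end{gather}
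An \emph{$r$-walk} is a stationary reversible Markov chain $(Z_t)$ on $Y$ whose steps have length at most $r$.

\begin{lem}\label{lem:walk}
Let $\delta$ be a random dissimilarity that is always $D$-faithful. Suppose that $m\ge1$ and $\E\hub(\delta,S)\le m$ for all $S\subset Y$ with $|S|\le n$, where $n=\infty$ is allowed. Then, for every $r$-walk and every power of two $M$,
\[
13m\ge\min\Big\{n^{1/M},\ \Pr[\rho(Z_0,Z_{2M})\le Dr]^{-1/(2M)}\Big\}.
\]
\end{lem}

\begin{proof}
Take the walk independent of $\delta$ and put $p_t=\Pr[Z_0\to Z_t]$. Then $p_1=1$. Draw $o$ from the stationary law, and let $x_1,\dots,x_N$, with $N<n$, be the endpoints of independent $t$-step walks from $o$. By reversibility, $(x_i,o)$ has the law of $(Z_0,Z_t)$, and $(x_i,x_j)$ has the law of $(Z_0,Z_{2t})$ for $i\ne j$.

Call $i$ successful if $x_i\to o$ and $x_i\not\to x_j$ for all $j\ne i$. Since $x\to x$, successful indices give distinct points, and at most one of these equals $o$. By \eqref{eq:prefer}, each of the others has $o$ as its unique nearest neighbor in $\{o,x_1,\dots,x_N\}$. A union bound and expectation give
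\[
Np_t-N^2p_{2t}\le m+1\le2m.
\]
Put $u_t=p_t/(13m)$, and suppose that $u_t>0$ and $u_t\ge1/n$. We may take $N=\lceil4m/p_t\rceil\le5m/p_t<n$. Then $p_{2t}\ge2m/N^2\ge p_t^2/(13m)$, that is, $u_{2t}\ge u_t^2$.

If $13m<n^{1/M}$, this step applies in turn for $t=1,2,4,\dots,M$. It gives $p_{2M}\ge u_{2M}\ge(13m)^{-2M}$. Now use \eqref{eq:sandwich}.
\end{proof}

\begin{lem}\label{lem:cube}
In Lemma \ref{lem:walk}, let $Y=\{0,1\}^k\subset\ell_q^k$ with $q<\infty$. Suppose that $\kappa>0$ and $D^q\le2M(1-4\kappa)$. Put $B=\lceil2M/\kappa\rceil$ and $g=\lfloor k/B\rfloor$. Then
\[
13m\ge\min\{n^{1/M},e^{2g\kappa^2}\}.
\]
\end{lem}

\begin{proof}
We may assume $g\ge1$. Fix $g$ disjoint blocks of $B$ coordinates. Start at a uniform point, and at each step flip one uniformly chosen coordinate in every block. This is an $r$-walk with $r=g^{1/q}$.

Among the first $2Mg$ flips, let $R$ count those that repeat an earlier coordinate. Given the past, each flip is a repeat with probability at most $2M/B\le\kappa$. The Hamming distance between $Z_0$ and $Z_{2M}$ is at least $2Mg-2R$. Thus $\rho(Z_0,Z_{2M})\le Dr$ forces $R\ge4\kappa Mg$. By binomial domination and Hoeffding's inequality, this has probability at most $e^{-4Mg\kappa^2}$. Apply Lemma \ref{lem:walk}.
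\end{proof}

\subsection{Lemmas for the upper bounds}
Let $X$ have doubling dimension at most $k$, and let $0<\eps\le1$. There is an integer $a$ with $\max(k,20/\eps)\le a\le(k/\eps)^C$ for which the following two facts hold.
\begin{enumerate}
\item[(F1)] For every $s>0$, there is a partition of $X$ into sets of diameter at most $s$ such that every ball of radius $s/a$ meets at most $a$ parts.
\item[(F2)] There are functions $\phi_1,\dots,\phi_a:X\to\R$ such that, for all $x,y$,
\[
a^{-1}\sqrt{\rho(x,y)}\le\max_i|\phi_i(x)-\phi_i(y)|\le\sqrt{\rho(x,y)}.
\]
\end{enumerate}
For finite spaces, (F1) follows from \cite[Theorem 10]{Filtser}, which gives partitions in which balls of radius $s/O(k)$ meet $\tilde O(k)$ parts. It extends to $X$ by compactness, because subsets of $X$ have doubling dimension at most $2k$ and each constraint involves finitely many points.

By \cite[Theorem 1.2 and Eq.~(2)]{NN}, the $2/3$ power of a metric of doubling dimension $O(k)$ embeds into Euclidean space of dimension $O(k)$ with distortion $O(k^2)$. Applying this to $\rho^{3/4}$ gives (F2). Both facts remain true when $a$ is increased.

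\begin{lem}\label{lem:main}
Let $D,H\ge1$ and $\beta\ge0$. Suppose that, for every $s>0$, every finite subset of $X$ has a random partition in which pairs at distance at most $s$ share a part with probability at least $1/H$, and pairs at distance greater than $Ds$ do so with probability at most $\beta$. Then there is a random symmetric dissimilarity $\delta$ that always satisfies
\begin{gather}
\rho/(4a)\le\delta\le(1+2/a)\rho,\label{eq:size}\\
\delta(x,z)\le\delta(x,y)+3a^4\rho(y,z)+2\sqrt{\rho(x,y)\rho(y,z)}\quad\text{for all }x,y,z,\label{eq:modulus}\\
\hub(\delta)\le a^CH.\label{eq:hub}
\end{gather}
In addition, for each pair $x,y$,
\begin{equation}\label{eq:fail}
\Pr\big[\delta(x,y)<e^{-6/a}\rho(x,y)/D\big]\le a^CH\beta.
\end{equation}
\end{lem}

\begin{proof}
Put
\[
b=a^2,\qquad T=\lceil2bH\rceil,\qquad L=a^4,\qquad\eta=a^{-6}.
\]
A \emph{scale} is a number $r=(1+1/a)^j$ with $j\in\mathbb Z$.

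\smallskip\noindent\emph{Step 1: buckets.}
Fix a scale $r$. Apply (F1) with $s=r/a$ and call the parts \emph{atoms}. Choose a representative in each atom. Apply (F1) with $s=2ar$ and call the parts \emph{regions}. For a region $P$, let $P^+$ be the union of the balls of radius $r$ centered in $P$. Its diameter is at most $3ar$. Covering $P^+$ by balls of radius $r/a^2$ shows that it meets at most
\[
a\,2^{k\lceil\log_2(3a^3)\rceil}\le2^b
\]
atoms. Let $S_P$ be the set of their representatives.

Draw $T$ independent partitions of $S_P$ from the hypothesis, with $s=(1+2/a)r$. Condition on the event that every pair in $S_P$ at distance at most $(1+2/a)r$ shares a part at least once. This event fails with probability at most $4^be^{-2b}\le1/2$, so conditioning at most doubles any probability. Do this independently for the countably many scales and regions.

Each part of each partition defines a \emph{bucket}: the union of the corresponding atoms, intersected with $P^+$. Buckets have diameter at most $3ar$. Any two points at distance at most $r$ share a bucket of scale $r$, because they lie in a common $P^+$ and their representatives are within distance $(1+2/a)r$.

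\smallskip\noindent\emph{Step 2: nodes.}
Label the atoms that meet $P^+$ by distinct binary words of length $b$. Let $U$ be a bucket of $P$ and let $w$ be a word of length $\ell\le b$. Let $U_w$ be the part of $U$ lying in atoms whose labels begin with $w$. If it is nonempty, call $W=U_w$ a \emph{node} and give it the cost
\[
v(W)=r\Big(1-\frac{\ell}{2a^3}\Big),\qquad\text{so that}\quad\frac{r}{1+1/a}<v(W)\le r.
\]
Nodes with different indices are regarded as different even if they coincide as sets. A node with $\ell=b$ is a \emph{leaf} and lies in one atom. Every other node is the union of its one or two children.

A ball of radius $r/a^2$ meets at most $a$ atoms. It also meets at most $a$ sets $P^+$, since the concentric ball of radius $2r$ meets the corresponding regions. Consequently,
\begin{equation}\label{eq:count}
\text{a ball of radius $r/a^2$ meets at most $a^2T(b+1)$ nodes of scale $r$.}
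\end{equation}

\smallskip\noindent\emph{Step 3: the main term.}
Taking the infimum over nodes of all scales, define
\[
\delta_0(x,y)=\inf_W\big\{v(W)+L\max(\rho(x,W),\rho(y,W))\big\}.
\]
This function is symmetric, vanishes on the diagonal, and is $L$-Lipschitz in each variable. Let $t=\rho(x,y)>0$. A common bucket at the least scale $r\ge t$ gives $\delta_0(x,y)\le(1+1/a)t$. For any node $W$ of scale $r$, put $\xi=\max(\rho(x,W),\rho(y,W))$. Then
\[
t\le3ar+2\xi\le4a(v(W)+L\xi),
\]
so $\delta_0(x,y)\ge t/(4a)$.

If $v(W)+L\xi\le2t$, then $r\le4t$ and $\xi\le2t/L\le t/4$. Hence $t\le6ar$, and we obtain
\begin{equation}\label{eq:local}
\frac{t}{6a}\le r\le4t,\qquad \xi\le\frac{12ar}{L}<\frac r{a^2}.
\end{equation}
By \eqref{eq:count}, only finitely many nodes satisfy these conditions. The infimum is therefore attained, and every minimizer satisfies \eqref{eq:local}.

No minimizer is a leaf. Indeed, any two points of a leaf $W$ of scale $r$ share a bucket of scale $r/(1+1/a)$, which gives $\delta_0(x,y)\le r/(1+1/a)+L\xi<v(W)+L\xi$.

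\smallskip\noindent\emph{Step 4: the perturbation.}
Let $V_i$ be the set of pairs $(x,y)$ with $|\phi_i(x)-\phi_i(y)|\ge a^{-1}\sqrt{\rho(x,y)}$. These sets are symmetric, contain the diagonal, and cover $X\times X$. Define
\[
e_i(x,y)=\inf_{(x',y')\in V_i}\max(\rho(x,x'),\rho(y,y')),\qquad
\tau(x,y)=\min_i\big\{|\phi_i(x)-\phi_i(y)|^2+Le_i(x,y)\big\}.
\]
Each $e_i$ is symmetric and $1$-Lipschitz in each variable, and $0\le\tau\le\rho$.

Suppose that $i$ attains the minimum and $t=\rho(x,y)>0$. Then $e_i(x,y)\le t/L$. Choosing $(x',y')\in V_i$ within distance $2t/L$ in each coordinate, we get
\begin{equation}\label{eq:large}
|\phi_i(x)-\phi_i(y)|\ge a^{-1}\sqrt{t(1-4/L)}-2\sqrt{2t/L}\ge\frac{\sqrt t}{2a}.
\end{equation}

Now set
\[
\delta=\delta_0+\eta\tau.
\]
The bounds on $\delta_0$ and $\tau$ give \eqref{eq:size}. By (F2),
\[
\tau(x,z)\le\tau(x,y)+(L+1)\rho(y,z)+2\sqrt{\rho(x,y)\rho(y,z)}.
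\]
Together with the Lipschitz bound for $\delta_0$, this gives \eqref{eq:modulus}.

\smallskip\noindent\emph{Step 5: the size of a hub.}
Let $I$ be the set of points counted by $N_1(o)$ in some data set. Distinct $x,y\in I$ satisfy
\begin{equation}\label{eq:star}
\delta(x,y)\ge\max(\delta(x,o),\delta(y,o)).
\end{equation}
For $x\in I$, choose a node $W(x)$ attaining $\delta_0(x,o)$. It is not a leaf, so it has a child $W'(x)$ with $\rho(x,W'(x))=\rho(x,W(x))$. Also choose an index $i$ attaining $\tau(x,o)$. The \emph{type} of $x$ consists of $i$ and the sign of $\phi_i(x)-\phi_i(o)$. By \eqref{eq:large} this sign is nonzero, so there are at most $2a$ types.

First, the map $x\mapsto W'(x)$ is injective. Suppose that distinct $x,y\in I$ have the same node $W'$, of scale $r$, and hence the same parent. Using $W'$ in the definition of $\delta_0(x,y)$ gives
\[
\delta_0(x,y)\le\max(\delta_0(x,o),\delta_0(y,o))-\frac r{2a^3}.
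\]
By \eqref{eq:local}, $\rho(x,y)\le12ar$, so $\eta\tau(x,y)\le12r/a^5<r/(2a^3)$. This contradicts \eqref{eq:star}.

Second, points of one type have distances from $o$ that agree within a factor $a^{26}$. Suppose that $x,y$ have the same type, with index $i$, and that $t=\rho(x,o)$ and $u=\rho(y,o)$ satisfy $t>a^{26}u$. Put $A=|\phi_i(x)-\phi_i(o)|$ and $B=|\phi_i(y)-\phi_i(o)|$. By \eqref{eq:large} and (F2),
\[
\frac{\sqrt u}{2a}\le B\le\sqrt u\le\frac{\sqrt t}{2a}\le A.
\]
The signs agree, so $|\phi_i(x)-\phi_i(y)|^2=(A-B)^2\le A^2-AB$. Hence $\tau(x,y)\le\tau(x,o)+Lu-AB$, and
\[
\delta(x,y)\le\delta(x,o)+2Lu-\frac{\eta\sqrt{tu}}{4a^2}
\le\delta(x,o)+\Big(2a^4-\frac{a^5}4\Big)u<\delta(x,o).
\]
This again contradicts \eqref{eq:star}.

By the second statement and \eqref{eq:local}, the nodes $W(x)$ for points of one type occupy $O(a\log a)$ scales. At scale $r$, all of them meet the ball of radius $r/a^2$ about $o$. Each has at most two children. Injectivity and \eqref{eq:count} now give
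\[
|I|\le2a\cdot O(a\log a)\cdot2a^2T(b+1)\le a^CH,
\]
which proves \eqref{eq:hub}.

\smallskip\noindent\emph{Step 6: distortion.}
Fix $x\ne y$, put $t=\rho(x,y)$, and let a node of scale $r$ attain $\delta_0(x,y)$. By \eqref{eq:local}, it meets the balls of radius $r/a^2$ about $x$ and $y$. So there are atoms, one meeting each ball, whose representatives share a part in one of the sampled partitions. If these representatives are within distance $D(1+2/a)r$, then
\[
t\le D(1+2/a)r+2r/a+2r/a^2\le(1+5/a)Dr\le e^{6/a}D\,\delta(x,y).
\]
The event in \eqref{eq:fail} therefore requires a collision between representatives that are farther apart. There are $O(a\log a)$ possible scales. At each there are at most $a$ regions, $a^2$ pairs of atoms and $T$ partitions to consider. Each such collision has probability at most $2\beta$, and a union bound proves \eqref{eq:fail}.
\end{proof}

\begin{lem}\label{lem:power}
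If a symmetric function $\delta$ satisfies \eqref{eq:size} and \eqref{eq:modulus}, then $\delta^\theta$ is a metric for $\theta=1/(24\log_2a)$.
\end{lem}

\begin{proof}
Only the triangle inequality needs proof. By symmetry, we may write $\delta(x,y)=A>0$ and $\delta(y,z)=sA$ with $0\le s\le1$. Put $\Gamma=a^6$, so that $\Gamma^{4\theta}=2$. Since $\rho\le4a\delta$,
\[
\delta(x,z)\le A+4a(3a^4+2)A\sqrt s\le A(1+\Gamma\sqrt s).
\]
It suffices to show that $(1+\Gamma\sqrt s)^\theta\le1+s^\theta$. If $s\le\Gamma^{-4}$, this follows from $\Gamma\sqrt s\le s^{1/4}\le s^\theta$. Otherwise the right side is at least $3/2$, and the left side is at most $\Gamma^{2\theta}=\sqrt2$.
\end{proof}

\begin{lem}[Correlated sampling]\label{lem:sampling}
Let $f$ be a probability density on $\R^k$, and put $\omega(z)=\int\min(f(u),f(u-z))\,du$. Every finite $S\subset\R^k$ has a random partition in which $x$ and $y$ share a part with probability between $\omega(x-y)/2$ and $\omega(x-y)$.
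\end{lem}

\begin{proof}
For $x\in S$, let $G_x\subset\R^{k+1}$ be the region under the graph of $f(\cdot-x)$. Draw an independent sequence of uniform points in $\bigcup_{x\in S}G_x$, and label $x$ by the first point that falls in $G_x$. Two labels agree with probability $|G_x\cap G_y|/|G_x\cup G_y|=\omega/(2-\omega)$, where $\omega=\omega(x-y)$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:doubling}]
If $H_X(D)=\infty$, take $d=\rho$. Otherwise apply Lemma \ref{lem:main} with $H=H_X(D)$ and $\beta=0$. A doubling space is separable, and $\delta$ is continuous by \eqref{eq:modulus}. Hence, almost surely,
\[
e^{-6/a}\rho/D\le\delta\le(1+2/a)\rho
\]
holds for all pairs. Fix such an outcome and put $d=(e^{6/a}D\delta)^\theta$. This is a metric by Lemma \ref{lem:power}, and it has the same hubness as $\delta$. Finally, $e^{6/a}(1+2/a)\le e^{8/a}\le1+\eps$.
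\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vector}]
\emph{The exponential lower bound.} Let $\delta$ be $D$-faithful with hubness $m$. For $q\le2$, apply Lemma \ref{lem:cube} with $n=\infty$, $\kappa=1/8$ and $D^q\le M<2D^q$. Then $g\ge k/(32D^q)-1$, so
\[
m\ge\tfrac1{13}e^{g/32}\ge\tfrac1{14}\exp\big(k/(1024D^q)\big).
\]

For $q>2$, choose a power of two $M\in[2000D^2,4000D^2)$, and put $B=2M+1$ and $Y=\{1,\dots,B\}^k$. Start at a uniform point. At each step, let every coordinate independently move by $\pm1$, staying in place if it would leave the range. This is an $r$-walk with $r=k^{1/q}$. Each coordinate is the image of the simple random walk on a cycle of length $2B$ under a two-to-one folding. Its $2M$-step transition probabilities are therefore at most $2\binom{2M}M4^{-M}\le2/\sqrt M$.

The inequality $\|z\|_q\le Dr$ implies $\|z\|_1\le Dk$, and $\sum_{j\in\mathbb Z}e^{-|j|/D}\le3D$. Thus
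\[
\Pr[\|Z_{2M}-Z_0\|_q\le Dr]\le e^k\,\E e^{-\|Z_{2M}-Z_0\|_1/D}\le(6eD/\sqrt M)^k\le e^{-k}.
\]
Lemma \ref{lem:walk} gives $13m\ge\exp(k/(8000D^2))$.

\smallskip\noindent\emph{The logarithmic term.}
We recall why a metric $d$ inducing the usual topology has hubness at least $k+1$ \cite{deGroot}. Choose $s>0$ so small that no $d$-ball of radius $s$ meets two opposite faces of $[0,1]^k$. Take a maximal subset of the cube whose pairwise $d$-distances exceed $s$. It is finite, and the balls of radius $s$ about its points cover the cube. By Lebesgue's covering theorem \cite{HW}, some point $o$ lies in $k+1$ of these balls. It differs from their centers, and it is the unique nearest neighbor of each center in the data set that they form with $o$. This and the exponential bound prove the lower bound on $\log h_{\ell_q^k}(D)$.

\smallskip\noindent\emph{The upper bound.}
Every norm has hubness at most $3^k$. To see this, place the hub at the origin. Two points counted by $N_1(0)$, with $\|x\|\ge\|y\|$, satisfy
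\[
\|x\|\le\|x-y\|\le\|x\|-\|y\|+\|y\|\,\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|.
\]
Their normalizations are thus at least $1$ apart, and comparing volumes gives the bound. This settles the case where $D$ is bounded in terms of $q$.

For larger $D$, we use Theorem \ref{thm:doubling} with $\eps=1$ and $D/2$ in place of $D$. It suffices to show that $H_{\ell_q^k}(2R)\le4\exp(C_qk/R^{\bar q})$ when $R$ is large in terms of $q$. By scaling and Lemma \ref{lem:sampling}, we need a density supported in the ball of radius $R$ such that $\omega(z)\ge\frac12\exp(-C_qk/R^{\bar q})$ for $\|z\|_q\le1$.

For $q<\infty$, take the uniform density on that ball. With $\sigma=\max(1,q-1)$, the smoothness inequalities for $\ell_q$ \cite{BCL} state that
\[
\|u+z\|_q^{\bar q}+\|u-z\|_q^{\bar q}\le2\|u\|_q^{\bar q}+2\sigma\|z\|_q^{\bar q}.
\]
If $\|u\|_q^{\bar q}\le R^{\bar q}-\sigma$, at least one of $u\pm z$ therefore lies in the ball. Since $\omega(z)=\omega(-z)$, we get $\omega(z)\ge\frac12(1-\sigma/R^{\bar q})^{k/\bar q}$.

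For $q=\infty$, let $\psi(u)=R^{-1/2}\cos(\pi u/(2R))$ on $[-R,R]$, and let $\psi=0$ elsewhere. Then $\|\psi\|_2=1$ and $\|\psi'\|_2=\pi/(2R)$. Hence $\int\psi(u)\psi(u-t)\,du\ge1-\pi^2/(8R^2)$ for $|t|\le1$. For $f(u)=\prod_i\psi(u_i)^2$, the Cauchy--Schwarz inequality gives
\[
2\omega(z)\ge\Big(\int\sqrt{f(u)f(u-z)}\,du\Big)^2\ge\Big(1-\frac{\pi^2}{8R^2}\Big)^{2k}.
\]
Both estimates have the required form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
For (b), let $m$ be the maximum of $\E\hub(\delta,S)$ over subsets of the cube of size at most $n$. Apply Lemma \ref{lem:cube} with $\kappa=\frac14(1-D^q/(2M))$. When $k\ge C_{D,q}\log n$, we have $e^{2g\kappa^2}\ge n^{1/M}$.

For (a), we may assume $D^q\ge2$, since otherwise the bound exceeds $n$. Put $\eps=1/\log_2n$ and $D_0=D/(1+\eps)>1$. We verify the hypothesis of Lemma \ref{lem:main} for $D_0$, with
\[
\beta=n^{-2},\qquad H=C\sqrt{\log n}\;n^{2/D_0^q}\le8C\sqrt{\log n}\;n^{2/D^q}.
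\]
By scaling, take $s=1$. For $q=1$, cut each coordinate axis at the points of an independent Poisson process of rate $\lambda=2(\ln n)/D_0$. Two points lie in the same box with probability $e^{-\lambda\|x-y\|_1}$, which suffices.

For $q=2$, put $\lambda=2\sqrt{\ln n}/D_0$ and apply Lemma \ref{lem:sampling} to the Gaussian density with covariance $(2\lambda)^{-2}I$. Then $\omega(z)=2\bar\Phi(\lambda\|z\|_2)$, where $\bar\Phi$ is the standard normal tail. The hypothesis follows from
\[
\frac{c\,e^{-t^2/2}}{1+t}\le2\bar\Phi(t)\le e^{-t^2/2}\qquad(t\ge0).
\]

Let $\delta$ be given by Lemma \ref{lem:main}, and set $\delta'=\max(\delta,e^{-6/a}\rho/D_0)$. This function is always $D$-faithful, because $e^{8/a}D_0\le D$. It still satisfies \eqref{eq:size} and \eqref{eq:modulus}, so $d=(\delta')^\theta$ is a metric inducing the usual topology.

Call a pair in $S$ bad if $\delta'\ne\delta$ on it. Given a hub $o$ for $\delta'$, delete from each bad pair an endpoint other than $o$. The two dissimilarities agree on the remaining points. Therefore $\hub(d,S)$ is at most $\hub(\delta)$ plus the number of bad pairs. By \eqref{eq:hub} and \eqref{eq:fail},
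\[
\E\hub(d,S)\le a^CH(1+n^2\beta)=2a^CH.
\]
Since $a\le(k\log n)^C$, this proves (a).
\end{proof}

The next two proofs use the Motzkin--Straus theorem \cite{MS} in the following form. Let a finite graph have independence number at most $m$, and let $\nu$ be a measure of total mass $|\nu|$ on its vertices. Then the ordered pairs of equal or adjacent vertices have $\nu\otimes\nu$-measure at least $|\nu|^2/m$.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Fix a finite $Y\subset X$ and $r>0$, and use the relation $\to$ from \eqref{eq:sandwich}. Let $\mu$ be a symmetric probability measure on the ordered pairs in $Y$ at distance at most $r$, and let $\pi$ be its marginal. We first find a set $A$ such that
\begin{equation}\label{eq:cluster}
\operatorname{diam}A\le12Dr\log_2k,\qquad\mu(A\times A)\ge\frac{\pi(A)}{128m^2}>0.
\end{equation}

Fix $o\in Y$. On the set $\{x:x\to o\}$, join distinct points $x,y$ if $x\to y$ or $y\to x$. An independent set containing $o$ is a singleton. Any other independent set has size at most $m$, by \eqref{eq:prefer}. Since $x\to x$, the Motzkin--Straus theorem shows that every measure $\nu$ on this set satisfies
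\begin{equation}\label{eq:ms}
(\nu\otimes\nu)\{(x,y):x\to y\}\ge|\nu|^2/(2m).
\end{equation}

Let $(Z_t)$ be the $r$-walk for which $(Z_0,Z_1)$ has law $\mu$. We define good paths of this walk, of lengths $1,2,4,\dots$, recursively. Every path of length one is good. A path $(x_0,\dots,x_{2t})$ is good if $x_0\to x_{2t}$ and both $(x_0,\dots,x_t)$ and $(x_{2t},\dots,x_t)$ are good. Let $g_t$ be the probability that $(Z_0,\dots,Z_t)$ is good.

Given $Z_t=o$, the two halves of a $2t$-step walk, read toward $o$, are independent and identically distributed. Apply \eqref{eq:ms} to
\[
\nu_o(x)=\Pr[Z_0=x\text{ and }(Z_0,\dots,Z_t)\text{ is good}\mid Z_t=o].
\]
Averaging over $o$ and using Jensen's inequality gives $g_{2t}\ge g_t^2/(2m)$. Hence $g_t\ge(2m)^{1-t}$.

By \eqref{eq:sandwich} and induction, every point of a good path of length $2^j$ is within distance $jDr$ of one of its endpoints. Fix $t=2^j\in[k,2k)$. A good path of this length stays within distance $R=(j+1)Dr\le3Dr\log_2k$ of its start.

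Take a maximal subset of $Y$ whose pairwise distances exceed $R$, and consider the balls $B$ of radius $2R$ about its points. Every good path of length $t$ lies in one of them. By the doubling property, each point lies in at most $4^k$ of them. Let $Q$ be the transition operator of the walk. Let $\lambda$ be the largest of the norms of the self-adjoint operators $Q_B=1_BQ1_B$ on $L^2(\pi)$. Then
\[
(2m)^{-t}\le\sum_B\langle1_B,Q_B^t1_B\rangle\le\lambda^t\sum_B\pi(B)\le4^k\lambda^t,
\]
so $\lambda\ge1/(8m)$.

The operators $Q_B$ have nonnegative entries. Hence there is $f\ge0$, supported in one ball $B$, with $\E f(Z_0)^2=1$ and $\E f(Z_0)f(Z_1)=\lambda$. By the Cauchy--Schwarz inequality,
\[
\lambda^2\le\E\min(f(Z_0)^2,f(Z_1)^2)\cdot\E\max(f(Z_0)^2,f(Z_1)^2)
\le2\int_0^\infty\mu(A_s\times A_s)\,ds,
\]
where $A_s=\{f^2>s\}$. Since $\int_0^\infty\pi(A_s)\,ds=1$, some $A_s$ satisfies \eqref{eq:cluster}.

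Make $A$ a part and delete it. This removes pairs of total weight at most $2\pi(A)$, and at least a fraction $1/(256m^2)$ of the removed weight lies inside $A$. Repeat with the renormalized restriction of $\mu$ until no weight remains, and make the remaining points singletons. For every $\mu$ we have now found a partition, with the diameter bound of \eqref{eq:cluster}, that keeps weight at least $1/(256m^2)$ inside its parts. The minimax theorem gives a single random partition that keeps each pair at distance at most $r$ together with at least that probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
Let $K=-K$ be a bounded measurable neighborhood of the origin. The sharp Young inequality with all exponents equal to $3/2$ \cite{Beckner} gives
\[
\iint1_K(x)1_K(y)1_K(x-y)\,dx\,dy\le(\sqrt3/2)^k|K|^2.
\]
Suppose that every subset of $K$ whose nonzero differences all lie outside $K$ has at most $m$ points. Draw $N$ independent uniform points of $K$. By the Motzkin--Straus theorem, at least $N^2/m$ ordered pairs of them have their difference in $K$. Taking expectations and letting $N\to\infty$ gives $m\ge(2/\sqrt3)^k$. Thus $K$ contains at least $(2/\sqrt3)^k$ points $u_i$ with $u_i-u_j\notin K$ for $i\ne j$. There are at least two of them, so none is the origin.

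For (a), take $K=\{x:d(0,x)\le s\}$ with $s$ small. In the data set formed by the origin and the $u_i$, the origin is the unique nearest neighbor of every $u_i$.

For (b), choose a compact cube on which the Lipschitz bound holds. By compactness, $d$ induces the usual topology on it. Kirchheim's theorem \cite{Kirchheim} gives, at almost every point $x$ of the cube, a seminorm such that
\[
\lim_{s\downarrow0}d(x+su,x+sv)/s=\|u-v\|_x\qquad\text{for all }u,v.
\]
If these seminorms were degenerate almost everywhere, the area formula in \cite{Kirchheim} would give the cube zero $k$-dimensional Hausdorff measure for $d$. Szpilrajn's theorem \cite[Chapter VII]{HW} rules this out for a space of topological dimension $k$. So $\|\cdot\|_x$ is a norm for some $x$. Take its closed unit ball as $K$. Then $\|u_i\|_x\le1<\|u_i-u_j\|_x$. For small $s$, the point $x$ is therefore the unique nearest neighbor of every $x+su_i$.
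\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ontology}]
(a) By Dilworth's theorem, the concepts split into at most $w$ chains $C_i$. An annotation meets each chain in an initial segment. Hence the map
\[
F\mapsto\Big(\sum_{v\in F\cap C_i}ia(v)\Big)_i
\]
is an isometry from the semantic distance $d^p$ into the vector metric $d^p$ on $\R^w$. The latter comes from a norm lying between $\frac12\|\cdot\|_1$ and $\|\cdot\|_1$. For $D<2$, use this norm, whose hubness is at most $3^w$. For $D\ge2$, use Theorem \ref{thm:vector} with $q=1$ and distortion $D/2$.

(b) Let $F_0$ be the set of proper ancestors of the members of the antichain. It is disjoint from the antichain, and $F_0\cup A$ is an annotation for every subset $A$ of the antichain. On these annotations, $d^p$ agrees with a multiple of the Hamming distance within a factor of four. A $D$-faithful dissimilarity thus restricts to a $4D$-faithful dissimilarity on $\{0,1\}^w\subset\ell_1^w$. The lower bound of Theorem \ref{thm:vector} for the cube completes the proof.
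\end{proof}

\end{document}
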